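# Finite Tests, Infinite Horizons: The Exact Delay That Forces Multistability in Recurrent Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent policy that acts on an old cue must protect it from perturbations throughout the delay. Bakija et al. (2026) proved that doing so at *every* horizon, through a continuous invariant readout, requires a multistable memory. We show that finitely many horizons already force multistability, and we determine how many. Take two cues, a memory in $[0,1]^d$, and perturbations of size $\eta<1/2$ in each coordinate. The longest horizon attainable without multistability is exactly $\lceil 1/\eta\rceil^d-2^d$, and a monostable memory attains it. A policy that lasts one step longer is optimal at all horizons, also under sufficiently small perturbations. Nothing is assumed about the readout, and a covering-number version of the bound holds for any compact memory, any number of cues and varying idle inputs. For $L$-Lipschitz memories with $1\le L\le2$, the critical horizon has order $\max\{\eta,L-1\}^{d-1}\eta^{-d}$. Under uniform random noise, any fixed advantage over chance forces multistability at a finite horizon. For $d\ge2$ and large $L$, that horizon is $\exp\Theta(\eta^{-d}\log L)$.

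## 1 Introduction

In many partially observable tasks, an agent sees a cue once and needs it only after a long uninformative delay. A recurrent policy is *delay-horizon independent* (DHI) if it decides correctly after every delay, with bounded memory and precision. Bakija, De Geeter, Brandoit, Sacré and Drion (2026) introduced this property and related it to the *idle map*, the update applied to the memory during the delay. Their Theorem 3.9 concerns a continuous idle map on a compact set. It assumes that a policy is DHI under all perturbations of size $\eta$, with a readout that is uniformly continuous, invariant along all perturbed trajectories, and separating. It concludes that the idle map has two disjoint attractors.

That hypothesis involves infinitely many horizons, whereas training, validation and deployment involve finitely many. The distinction matters, since the same paper reports monostable models that remain optimal for $10^6$ steps. The asymptotic theorem places no limit on how long such a model could last under perturbation. We therefore ask how long a cue can be protected without multistability, and whether success up to some finite horizon guarantees success at all horizons.

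This paper answers both questions with matching upper and lower bounds. Appendix A reviews earlier work, including the counting argument from which we start. Our contributions are the following.

**A finite test forces multistability and certifies the policy.** It is enough to succeed at a number of consecutive horizons equal to a covering number of the state space. No assumption on the readout is needed, and the idle input may vary. The memory then has one attractor per class of cues, and the tested policy is itself DHI (Theorem 3.1). This contains Theorem 3.9 of Bakija et al.

**The critical horizon has an exact value.** For two cues on the unit cube, the longest horizon attainable without multistability is $\lceil1/\eta\rceil^d-2^d$, for every $d\geq1$ and every $\eta<1/2$ (Theorem 3.2).

**Any expansion makes the dimension count.** We determine the critical horizon of $L$-Lipschitz memories, uniformly in $L\ge1$ and $\eta$, up to factors that depend only on $d$. Its order is $\eta^{-1}$ at $L=1$ and $\eta^{-d}$ at every fixed $L>1$ (Theorem 3.3).

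**Under random noise, beating chance is enough, but the horizon is exponential.** With $m$ classes, an accuracy that stays above $K/m$ by a fixed margin for long enough forces $K+1$ attractors. We give an explicit horizon, and a monostable memory showing that its logarithm has the right order (Theorems 3.4 and 3.5).

## 2 Robust and critical horizons

We describe the perturbed memory (Section 2.1) and then the horizons to be computed (Section 2.2).

### 2.1 Perturbed delayed-cue tasks

We use the delayed-cue setting of Bakija et al. (2026), and keep only the objects that concern the memory. The state lies in a compact set $\mathcal H\subset\mathbb R^d$ with a norm $\|\cdot\|$. Interiors and neighborhoods are relative to $\mathcal H$. The idle inputs range over a nonempty compact set $\mathcal X$, and the update $\Phi:\mathcal H\times\mathcal X\to\mathcal H$ is continuous. When there is a single idle input $\bar x$, we write $f=\Phi(\cdot,\bar x)$ for the idle map.

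The cues fall into $m\ge2$ classes, and class $i$ calls for decision $i$. The cues of class $i$ are encoded at time $0$ in a finite nonempty set $E_i\subset\mathcal H$. A policy $\pi$ is an arbitrary map from $\mathcal H$ to decisions. As in Bakija et al., the update at the decision step is absorbed into $\pi$. If the optimal action also depends on the last observation, a decision is a rule that maps this observation to an action.

**Definition 2.1 (Perturbed trajectory).** An *$\eta$-trajectory of class $i$* is a sequence $(h_t)_{t\geq0}$ in $\mathcal H$ with $h_0\in E_i$ and, for each $t\ge1$,
$$\|h_t-\Phi(h_{t-1},x_t)\|\le\eta\quad\text{for some }x_t\in\mathcal X .$$
The policy *passes horizon $T$ at level $\eta$* if $\pi(h_T)=i$ for every class $i$ and every $\eta$-trajectory of that class.

For a single idle input, these are exactly the trajectories generated by the perturbed idle maps of Bakija et al.

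Fix a minimum horizon $T_{\min}\ge1$. The policy is *DHI at level $\eta$* if it passes every $T\ge T_{\min}$ at that level and the sets of states visited by different classes are at positive distance.

An *attractor* of $f$ is a nonempty compact set $A$ with $f(A)=A$ that attracts a neighborhood of itself uniformly. The map $f$ is *multistable* if it has two disjoint attractors. It is *monostable* if all its orbits converge to one fixed point. Every attractor of a monostable map contains that point, so a monostable map is not multistable.

### 2.2 Definition of the critical horizon

Sharp bounds need a fixed geometry. The *cube setting* consists of $\mathcal H=[0,1]^d$ with the maximum norm, a single idle input, two cues in different classes, and $T_{\min}=1$.

**Definition 2.2 (Critical horizon).** In the cube setting, the *robust horizon* $T^\star_\eta$ is the supremum of the integers $T\ge0$ such that $\pi$ passes $1,\dots,T$ at level $\eta$. The *critical horizon* $T_c(\eta)$ is the supremum of $T^\star_\eta$ over all encodings, all policies, and all continuous idle maps that are not multistable. We write $T_c(\eta,L)$ for the same supremum restricted to $L$-Lipschitz idle maps.

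## 3 Memory dynamics at finite horizons

We first show that a finite test is conclusive (Section 3.1). We then find its optimal length for continuous maps (Section 3.2) and Lipschitz maps (Section 3.3), and finally turn to random noise (Section 3.4). The proofs are in Appendix B.

### 3.1 A finite test forces multistability

Let $N(r)$ be the least number of closed subsets of diameter at most $r$ that cover $\mathcal H$.

**Theorem 3.1 (Finitely many horizons suffice).** *Let $0\le\delta<\eta$ and $N=N(\eta-\delta)$. Suppose that $\pi$ passes the $W\ge1$ horizons $T_{\min},\dots,T_{\min}+W-1$ at level $\eta$. Then there is $\delta'>\delta$ such that all but at most $N/W$ classes $i$ have a compact set $U_i$ with these properties:*

1. *$\pi=i$ on $U_i$;*
2. *every point of $\mathcal H$ within $\delta'$ of $\Phi(U_i\times\mathcal X)$ lies in $U_i$;*
3. *every $\delta'$-trajectory of class $i$ lies in $U_i$ from time $T_{\min}$ on.*

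*If $W\ge N$, every class has such a set. In that case each map $\Phi(\cdot,x)$ has $m$ pairwise disjoint attractors, and $\pi$ is DHI at level $\delta'$.*

A policy that satisfies the hypotheses of Theorem 3.9 of Bakija et al. passes every horizon, so their theorem follows by taking $\delta=0$ and $W=N$. For varying inputs, their Proposition 3.8 shows that separated regions invariant under all inputs are sufficient for DHI. Theorem 3.1 shows that passing a finite test makes such regions necessary.

### 3.2 The critical horizon has an exact value

The covering number could be a gross overestimate. A continuous map cannot jump freely between neighboring cells, and a monostable map must also lead every state to one point. Neither constraint shortens the critical horizon.

**Theorem 3.2 (Exact critical horizon).** *For every $d\ge1$ and $0<\eta<1/2$,*
$$T_c(\eta)=\lceil1/\eta\rceil^d-2^d .$$
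*If $T^\star_\eta$ exceeds this value, the idle map is multistable and $\pi$ is DHI at some positive level. The value is attained by a monostable idle map, some iterate of which is constant.*

The extremal memory parks one cue at its fixed point, which costs $2^d$ grid cells. It moves the other cue slowly along a path through all remaining cells, and no perturbation can make it gain more than one cell per step.

### 3.3 Any expansion makes the dimension count

The extremal map of Theorem 3.2 has a large Lipschitz constant. The next result gives the effect of bounding it.

**Theorem 3.3 (Lipschitz critical horizon).** *Let $d\ge1$, $L\ge1$ and $0<\eta\le1/8$, and put $\mu=\max\{\eta,\min\{L-1,1\}\}$. Then*
$$\frac{(128d)^{1-d}}{480}\,\frac{\mu^{d-1}}{\eta^{d}}\;\le\;T_c(\eta,L)\;\le\;6^d\,\frac{\mu^{d-1}}{\eta^{d}} .$$
*The lower bound is achieved by monostable maps. If the idle map is $L$-Lipschitz and $T^\star_\eta$ exceeds the upper bound, then $\pi$ passes every horizon at level $0$.*

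The formula has a geometric reading. Perturbations can merge states that are closer than about $\eta/\mu$, so a channel that confines a cue needs that width. The cube holds such a channel of length about $(\mu/\eta)^{d-1}$, and perturbations push the state along it at speed $\eta$.

### 3.4 Random noise also forces multistability

Correctness under every perturbation is a strong demand. We now ask only for an advantage over guessing, under random noise. On $[0,1]^d$, let
$$h_{t+1}=\operatorname{clip}_{[0,1]}\big(f(h_t)+\xi_{t+1}\big),$$
where clipping acts coordinatewise and the $\xi_t$ are independent and uniform on $[-\eta,\eta]^d$. The policy is any measurable rule, possibly randomized. Let $\operatorname{acc}_T$ be the probability of a correct decision when the class is uniform on $\{1,\dots,m\}$ and the horizon is independent and uniform on $\{1,\dots,T\}$. The law of the cue within its class is arbitrary.

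**Theorem 3.4 (Accuracy counts attractors).** *Let $0<\eta\le1$, $L\ge1$ and $M=\lceil2/\eta\rceil^d$. If $f$ is $L$-Lipschitz and has at most $K$ pairwise disjoint attractors, then every encoding and policy satisfy*
$$\operatorname{acc}_T\le\frac Km+\frac{M(8L)^{dM}}{T}.$$

In particular, $\operatorname{acc}_T\ge1/m+\alpha$ for one $T>M(8L)^{dM}/\alpha$ forces multistability. The exponential cannot be avoided.

**Theorem 3.5 (Noise can sustain a monostable memory).** *Let $d\ge2$, $0<\eta\le1/64$ and $L\ge\max\{8d,2^{12}\}$. There are a monostable $L$-Lipschitz idle map, an encoding of two cues, and a policy whose error probability at horizon $T$, for either cue, is at most*
$$T\cdot L^{-(16\eta)^{-d}/24}.$$

For these parameters, consider the largest $T$ at which an $L$-Lipschitz memory that is not multistable can have $\operatorname{acc}_T\ge3/4$ with two cues. Theorems 3.4 and 3.5 show that it equals
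$$\exp\Theta\big(\eta^{-d}\log L\big),$$
with constants that depend only on $d$. This is unbounded in $L$, so continuity alone gives no finite threshold under random noise.

In the memory of Theorem 3.5, the state advances toward the fixed point only when it is very close to the center of a long channel. Without noise it always is, and the cue is lost after $O(\eta^{-d})$ steps. Noise keeps the state off center, where the map pushes it back.

## 4 Discussion

Multistability becomes necessary at a finite horizon, which depends only on the state space, the perturbation and the regularity of the update.

**On what a finite test establishes.** Below the critical horizon, perfect robust performance is compatible with a memory that eventually forgets everything. Above it, the same performance guarantees success at every horizon, at a smaller perturbation level. Sampling perturbations is a much weaker test than checking the worst one, because a monostable memory can survive sampled perturbations for exponentially longer.

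**Limitations.** *Cost of the test.* The worst-case test ranges over all perturbations, so it is a verification problem. Its length is exponential in $d$. Our lower bounds show that this is unavoidable without further structure, but they do not exclude shorter tests for particular architectures.

*Remaining cases.* The exact formula is for two cues in the maximum norm. Under random noise, we prove a matching lower bound only for $d\ge2$ and $L\ge\max\{8d,2^{12}\}$. We do not determine the critical horizon under a bound on second derivatives, and we do not claim that training finds the extremal memories.

## References

- E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.
- A. Bakija, F. De Geeter, J. Brandoit, P. Sacré and G. Drion. Train short, act long: Multistability and the horizon independence of recurrent policies. arXiv:2605.12206, 2026.
- M. Blanc. PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206, 2026.
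- M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8, 1996.
- J. Chung, H. Choi and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.
- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. *CSL*, 1999.
- M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5, 1989.
- W. D. Kalies, K. Mischaikow and R. C. A. M. VanderVorst. An algorithmic approach to chain recurrence. *Foundations of Computational Mathematics* 5, 2005.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10, 1998.
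- W. Maass and E. D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation* 11, 1999.
- R. N. Mantegna and B. Spagnolo. Noise enhanced stability in an unstable system. *Physical Review Letters* 76, 1996.
- E. J. McShane. Extension of range of functions. *Bulletin of the AMS* 40, 1934.
- D. Richeson and J. Wiseman. Chain recurrence rates and topological entropy. arXiv:0801.1635, 2008.
- L. Zhang and C. Xu. What can a recurrent state safely forget? arXiv:2609.23366, 2026.

## Appendix A. Related Work

**Perturbed recurrent memory.** The closest result is Theorem 3.9 of Bakija et al. (2026), whose proof obtains attractors from trapping regions. Earlier, Casey (1996) and Maass and Orponen (1998) showed that noise restricts bounded recurrent networks to regular languages. Maass and Sontag (1999) used Doeblin's condition to prove forgetting under noise such as Gaussian noise. Theorem 3.4 uses the same kind of minorization, for bounded noise and with the number of minorizing measures bounded by the number of attractors. More recently, Chung et al. (2026) studied the finite horizons of affine state trackers. Zhang and Xu (2026) gave a packing bound on how many states can be decoded after a perturbation. Our question is how long a general nonlinear memory can keep its cues apart without a second attractor.

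**Chains and robust reachability.** Perturbed trajectories are the chains of Conley (1978), and approximating them by a graph on cells is standard (Kalies et al., 2005). The idea that finitely many perturbed steps cover all unperturbed behavior appears in Fränzle (1999); see also Asarin and Bouajjani (2001). Richeson and Wiseman (2008, Proposition 22) bound chain recurrence times through covering numbers, and Blanc (2026) determines the computational complexity of robust reachability. Theorem 3.1 adapts this counting idea to policies, and we do not claim the idea as new. To our knowledge, the exact value in Theorem 3.2 and the matching bounds in Theorems 3.3–3.5 are new.

**Long paths and noise-induced persistence.** Hirsch et al. (1989) routed a Lipschitz map along a long grid path to prove lower bounds for computing fixed points. Our maps must in addition confine perturbed trajectories and make every orbit converge. The function $\tau$ in Appendix B.3 is modeled on the extension formula of McShane (1934). That noise can prolong a transient is known in physics (Mantegna and Spagnolo, 1996). Theorems 3.4 and 3.5 give the order of the largest such effect on a Lipschitz memory.

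## Appendix B. Deferred Proofs

For a given class, $R_t$ denotes the set of states of its $\eta$-trajectories at time $t$. It is compact, by induction on $t$. We write $u_+=\max\{u,0\}$. From Appendix B.3 on, the norm is the maximum norm.

### B.1 Two elementary lemmas

The first lemma is classical (Conley, 1978).

**Lemma B.1 (Trapping regions).** *Let $g:\mathcal H\to\mathcal H$ be continuous, and let $U$ be nonempty and compact with $g(U)\subset\operatorname{int}U$. Then $A=\bigcap_n g^n(U)$ is an attractor of $g$ that lies in $g(U)$ and attracts $U$ uniformly. The condition $g(U)\subset\operatorname{int}U$ holds if finitely many closed cells cover $\mathcal H$ and $U$ contains every cell that meets $g(U)$.*

*Proof.* The compact sets $g^n(U)$ decrease, so they converge to $A\neq\emptyset$ in Hausdorff distance. Continuity gives $g(A)=A$, and $U$ is a neighborhood of $A$. For the last claim, remove from $\mathcal H$ the cells that miss $g(U)$. What remains is open, contains $g(U)$, and lies in $U$. ∎

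A *grid path* is a self-avoiding path $\gamma$ along unit edges of $\mathbb Z^d$. We parametrize it by arc length, with vertices at integer parameters.

**Lemma B.2 (Grid paths have no shortcuts).** *In the maximum norm, if $r\le i\le r'$ and $i$ is an integer, then*
$$\|\gamma(r)-\gamma(r')\|\ge\min\{1,\max\{i-r,\,r'-i\}\}.$$
*Consequently, $\|\gamma(r)-\gamma(r')\|\ge\min\{1,|r-r'|/2\}$ for all $r,r'$.*

*Proof.* If $r<i-1$ or $r'>i+1$, the two points lie on disjoint edges or vertices of the grid, and these are at distance at least $1$. Otherwise the points are reached from $\gamma(i)$ by moving $i-r$ and $r'-i$ in opposite or perpendicular directions. This proves the first bound. The second follows, because the distance equals $|r-r'|$ when no integer lies between $r$ and $r'$. ∎

### B.2 Proof of Theorem 3.1

Cover $\mathcal H$ by $N$ nonempty closed cells of diameter at most $\eta-\delta$.

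*Step 1: counting cells.* Fix a class $i$. Let $C_t$ be the set of points of $\mathcal H$ within $\delta$ of $\Phi(R_{t-1}\times\mathcal X)$. A cell that meets $C_t$ is contained in $R_t$. For $j\ge1$, let $\mathcal U_j$ be the family of cells that meet $C_t$ for some $T_{\min}\le t<T_{\min}+j$.

By hypothesis, $\pi=i$ on every cell of $\mathcal U_W$. The families $\mathcal U_W$ of different classes are therefore disjoint, and each is nonempty. If the inclusions $\mathcal U_1\subset\dots\subset\mathcal U_W$ are all strict, then $|\mathcal U_W|\ge W$. This can happen for at most $N/W$ classes. It happens for none if $W\ge N$, since another class occupies at least one cell.

*Step 2: trapping.* For every other class, $\mathcal U_{j+1}=\mathcal U_j$ for some $j<W$. Let $U_i$ be the union of the cells of $\mathcal U_j$. Property 1 holds. Consider the compact set
$$Y=\Phi\big((U_i\cup R_{T_{\min}-1})\times\mathcal X\big).$$
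Every point of $\mathcal H$ within $\delta$ of $Y$ lies in some $C_t$ with $T_{\min}\le t\le T_{\min}+j$. Hence no cell outside $\mathcal U_{j+1}=\mathcal U_j$ contains such a point. By compactness, the same is true with $\delta$ replaced by some $\delta'\in(\delta,\eta]$. Choose one $\delta'$ for all these classes.

All points of $\mathcal H$ within $\delta'$ of $Y$ now lie in $U_i$, which gives property 2. A $\delta'$-trajectory is an $\eta$-trajectory, so it lies in $R_{T_{\min}-1}$ at time $T_{\min}-1$, and hence in $U_i$ at time $T_{\min}$. Property 3 follows from property 2.

*Step 3: consequences.* Suppose that every class has a set $U_i$. These sets are disjoint by property 1. By property 2 and Lemma B.1, each contains an attractor of each $\Phi(\cdot,x)$. By properties 1 and 3, $\pi$ passes every horizon at level $\delta'$.

For separation, add to $U_i$ the states that $\delta'$-trajectories of class $i$ visit before time $T_{\min}$. The resulting set $S_i$ is compact and contains all these trajectories. If $S_i$ and $S_{i'}$ shared a point for $i\neq i'$, then $T_{\min}$ applications of any $\Phi(\cdot,x)$ would send it into $U_i\cap U_{i'}=\emptyset$. So the sets $S_i$ are at positive distance. ∎

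### B.3 Proof of Theorem 3.2

Put $n=\lceil1/\eta\rceil\ge3$ and $N_0=n^d-2^d$.

**Upper bound.** Suppose $T^\star_\eta\ge W=N_0+1$. Run the preceding proof with $\delta=0$ and the $n^d$ closed grid cubes of side $1/n\le\eta$.

Fix a class, and let $z$ be the image under $f$ of the other class's initial state. In each coordinate, take a grid interval that contains the coordinate of $z$, together with one adjacent interval. This gives $2^d$ cells that lie entirely within $2\eta$ of $z$.

Suppose one of them contained a point $z'\in C_t$ of our class, with $t\le W$. The midpoint of $z$ and $z'$ would be reached by our class at time $t$ and by the other class at time $1$, which is impossible. Thus $|\mathcal U_W|\le N_0<W$ for both classes, and Steps 2 and 3 apply.

**Lower bound.** *Step 1: the path.* The grid $\{0,\dots,n-1\}^d$ has a Hamiltonian path whose first $2^d$ vertices form $\{0,1\}^d$. This is clear for $d=1$. Given such a path $v_1,\dots,v_p$ in dimension $d-1$, zigzag through the pairs $\{(v_j,0),(v_j,1)\}$ for $j=1,\dots,p$, choosing the starting vertex so as to end at $(v_p,1)$. Then traverse the layers $2,\dots,n-1$ alternately backward and forward. This proves the claim.

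Reverse this path and stop at its first vertex in $\{0,1\}^d$. Continue to the origin by setting the nonzero coordinates to zero one at a time. We obtain a grid path $\gamma:[1,\ell]\to[0,n-1]^d$ with $\gamma(\ell)=0$, whose first $N_0$ vertices have norm at least $2$. Every point of an edge dominates one of its endpoints coordinatewise, so
$$\|\gamma(r)\|\ge2\qquad(1\le r\le N_0).\tag{1}$$

*Step 2: the map.* Choose $D$ with $n-1<D<1/\eta$, and rescale the cube to $[0,D]^d$. The perturbation level becomes $a=D\eta<1$. Put $\kappa=\min\{(1-a)/2,\;D-n+1\}$, and define
$$\tau(y)=\max\Big\{1-\kappa,\;\;\max_{1\le r\le\ell}\Big(r-\frac\ell\kappa\|y-\gamma(r)\|\Big),\;\;\ell-\frac\ell\kappa(\|y\|-a)_+\Big\},$$
$$f(y)=\gamma\big(\min\{\ell,\tau(y)+\kappa\}\big).$$
The map $f$ is continuous and takes its values on the path. Since $\tau(\gamma(r))\ge r$, each further step advances by at least $\kappa$ until the origin is reached. Hence some iterate of $f$ is identically $0$.

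*Step 3: the cues.* Encode the first cue at $0$. We have $f(y)=0$ whenever $\|y\|\le a$, so its trajectories satisfy $\|h_t\|\le a<1$ at all times.

Encode the second cue at $h_0=(D,\dots,D)$. This point is at distance at least $\kappa$ from the path, and $\|h_0\|-a\ge\kappa$. Hence $\tau(h_0)=1-\kappa$ and $f(h_0)=\gamma(1)$.

Now let $y$ be within $a$ of $\gamma([1,i])$, where $i\le N_0$ is an integer. For $r\ge i+1-\kappa$, Lemma B.2 gives
$$\|y-\gamma(r)\|\ge1-\kappa-a\ge\kappa,$$
so these $r$ contribute at most $0$ to $\tau(y)$. By (1), $\|y\|-a\ge2-2a\ge\kappa$, so the last term of $\tau(y)$ is also at most $0$. Therefore $\tau(y)\le i+1-\kappa$, and $f(y)\in\gamma([1,i+1])$.

By induction, every trajectory of the second cue is within $a$ of $\gamma([1,t])$ at each time $1\le t\le N_0$. By (1), it has $\|h_t\|\ge2-a>1$. The policy that compares $\|h\|$ with $1$ thus has $T^\star_\eta\ge N_0$. ∎

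### B.4 A Lipschitz labyrinth

The lower bounds of Theorems 3.3 and 3.5 share one construction. We build a long channel, and a map that draws all states into it with a Lipschitz constant independent of its length.

Fix $n\ge1$ and let $X=[-\frac14,n+\frac14]^d$. Define a grid path $\Gamma_d$ through all of $\{0,\dots,n\}^d$, starting from $\Gamma_1=[0,n]$. Write $x=(y,z)$, where $z$ is the last coordinate. Traverse $\Gamma_{d-1}$ alternately forward and backward in the layers $z=0,\dots,n$. Pass from layer $k$ to layer $k+1$ along $\{g_k\}\times[k,k+1]$, where $g_k$ is the endpoint just reached.

Let $\gamma:[0,\ell]\to\Gamma_d$ be the parametrization, so that $\ell=(n+1)^d-1$. Extend $\gamma$ by constants outside $[0,\ell]$. Put
$$\rho(x)=\operatorname{dist}(x,\Gamma_d),\qquad\mathcal T=\{x:\rho(x)\le\tfrac14\}\subset X .$$

Let $\varphi:\mathbb R\to\mathbb R$ equal $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$, and be linear in between. It is $2$-Lipschitz and moves points by at most $\frac14$. We apply it coordinatewise. If $x$ is within $\frac14$ of a grid edge, then $\varphi(x)$ lies on that edge. We may therefore define the position $s(x)\in[0,\ell]$ of a point $x\in\mathcal T$ by $\gamma(s(x))=\varphi(x)$. For $r\in[0,\ell]$ and $x,x'\in\mathcal T$,
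$$|s(x)-r|\le\tfrac12\quad\text{if }\|x-\gamma(r)\|\le\tfrac14,\tag{2}$$
$$|s(x)-s(x')|\le4\|x-x'\|\quad\text{if }\|x-x'\|<\tfrac12.\tag{3}$$
Inequality (2) holds because $\varphi(x)$ and $\gamma(r)$ lie on a common edge. Inequality (3) follows from Lemma B.2.

**Lemma B.3 (Collapse onto the path).** *There is an $8d$-Lipschitz map $G:X\to X$ such that $\|G(x)-x\|\le1$ on $X$ and $G=\varphi$ on $\mathcal T$. Moreover, for every $0<\varepsilon\le1$, we have $\rho\to0$ along every orbit of $(1-\varepsilon)\mathrm{id}+\varepsilon G$.*

*Proof.* Let $\beta(z)=(4\operatorname{dist}(z,\mathbb Z)-1)_+$. It vanishes within $\frac14$ of the integers and equals $1$ at half-integers. Let $J_k(y)=y+\operatorname{clip}_{[-1,1]}(g_k-y)$, a $1$-Lipschitz map that moves each coordinate toward $g_k$. Set $G_1=\varphi$ and
$$G_d(y,z)=\Big((1-\beta(z))\,G_{d-1}(y)+\beta(z)\,J_{\lfloor z\rfloor}(y),\;\;\varphi(z)\Big),$$
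omitting the term in $J$ when $\beta(z)=0$. We argue by induction on $d$.

The map $G_d$ preserves $X$ and moves points by at most $1$. Since $\beta$ is $4$-Lipschitz and $\|G_{d-1}-J_k\|\le2$, each dimension adds at most $8$ to the Lipschitz constant.

Let $(y,z)\in\mathcal T$. Then $y$ is within $\frac14$ of $\Gamma_{d-1}$, so $G_{d-1}(y)=\varphi(y)$. If $\beta(z)>0$, the only edge of $\Gamma_d$ that can be within $\frac14$ of $(y,z)$ is $\{g_k\}\times[k,k+1]$ with $k=\lfloor z\rfloor$. In that case $J_k(y)=g_k=\varphi(y)$. Hence $G_d=\varphi$ on $\mathcal T$.

Along an orbit, the last coordinate evolves by $z\mapsto(1-\varepsilon)z+\varepsilon\varphi(z)$. Half-integers are fixed, and every other value converges to its nearest integer. This settles $d=1$. For $d>1$, if $z=k+\frac12$, then $\beta=1$ at all times and $y\to g_k$. Otherwise $\beta=0$ eventually, so $y$ approaches $\Gamma_{d-1}$ by induction while $z$ approaches an integer. In both cases $\rho\to0$. ∎

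We now add motion along the channel. Let $b:\mathcal T\to\mathbb R$ vanish where $\rho=\frac14$, and satisfy $|b(x)-b(x')|\le\Lambda\|x-x'\|$ whenever $\|x-x'\|<\frac12$. Define
$$F_b(x)=\begin{cases}\gamma\big(s(x)+b(x)\big),&x\in\mathcal T,\\ G(x),&x\in X\setminus\mathcal T.\end{cases}$$
The two formulas agree where $\rho=\frac14$. A segment that joins $\mathcal T$ to its complement can be split at such a point. By (3), $F_b$ therefore satisfies the Lipschitz inequality with constant $\max\{8d,4+\Lambda\}$ for pairs closer than $\frac12$. Since $X$ is convex,
$$\operatorname{Lip}(F_b)\le\max\{8d,\,4+\Lambda\}.\tag{4}$$
Rescaling $X$ to the unit cube preserves Lipschitz constants. Level $\eta$ on the cube corresponds to level $(n+\frac12)\eta$ on $X$.

### B.5 Proof of Theorem 3.3

**Upper bound.** For $L>2$, the claims follow from Theorem 3.2. Let $L\le2$, and put $k=\lfloor1/\mu\rfloor$ and $r=k\eta/2$. Then $(L-1)r\le\eta/2$.

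If $\|h-y\|\le r$, then $f^k(y)$ can be reached from $h$ in $k$ perturbed steps. To see this, use each perturbation to move as far as allowed along the segment toward the corresponding point of the orbit of $y$. A distance $e\le r$ becomes at most $(Le-\eta)_+\le(e-\eta/2)_+$, so it is $0$ after $k$ steps.

Cover the cube by $N=\lceil1/r\rceil^d$ closed cells of diameter at most $r$. Since $k\eta\le1$ and $k\ge1/(2\mu)$,
$$(N+1)k\le2k\Big(\frac3{k\eta}\Big)^d\le6^d\mu^{d-1}\eta^{-d}.$$
Suppose $T^\star_\eta\ge(N+1)k$. Fix a class $i$ with initial state $h_0$, and put $g=f^k$. Let $\mathcal U_1$ consist of the cells that contain $h_0$. Obtain $\mathcal U_{j+1}$ from $\mathcal U_j$ by adding the cells that meet $g(\bigcup\mathcal U_j)$.

By induction, each cell of $\mathcal U_j$ contains a state reachable by time $(j-1)k$. The steering argument above then shows that each point of $g(\bigcup\mathcal U_j)$ lies in some $R_t$ with $k\le t\le jk$.

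For some $j\le N$ we have $\mathcal U_{j+1}=\mathcal U_j$. Put $U=\bigcup\mathcal U_j$. Lemma B.1 gives an attractor $A_0\subset g(U)\subset\operatorname{int}U$ of $g$. The set $Y=\bigcup_{l=0}^{k-1}f^l(g(U))$ consists of states reached at tested horizons, so $\pi=i$ on $Y$.

The compact set $A=\bigcup_{l=0}^{k-1}f^l(A_0)$ lies in $Y$ and satisfies $f(A)=A$. The open set $\bigcup_{l=1}^kf^{-l}(\operatorname{int}U)$ contains $A$. It is attracted to $A$ uniformly, because $g^p(U)\to A_0$ and $f,\dots,f^{k-1}$ are uniformly continuous. So $A$ is an attractor of $f$ on which $\pi=i$, and the two classes give disjoint attractors. Finally, $f^t(h_0)\in Y$ for all $t\ge k$, so $\pi$ passes every horizon at level $0$.

**Lower bound.** Put $\varepsilon=\mu/(16d)\le\frac1{16}$.

If $\varepsilon<8\eta$, take $f(h)=(1-\eta)h$ and encode the cues at $0$ and $(1,\dots,1)$. A perturbed step moves the state by at most $2\eta$. Comparing the first coordinate with $\frac12$ gives $T^\star_\eta\ge1/(4\eta)-1\ge1/(8\eta)$. This suffices, because $\mu<128d\eta$.

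Now let $\varepsilon\ge8\eta$, so that $\mu\le L-1$. Use the labyrinth with $n=\lfloor\varepsilon/(4\eta)\rfloor-1\geq1$. The perturbation level on $X$ is at most $\varepsilon/4$. Set
$$b=(\tfrac12-4\rho)_+,\qquad f=(1-\varepsilon)\,\mathrm{id}+\varepsilon F_b .$$
By (4), $\operatorname{Lip}(f)\le1+8d\varepsilon\le L$. Also $\|f(x)-x\|\le\varepsilon$ on $X$.

*Step 1: the channel confines trajectories.* Let $x\in\mathcal T$. If $\rho(x)\ge\frac18$, then $F_b(x)=\varphi(x)$ lies on an edge within $\frac14$ of $x$. Convexity of that edge gives $\rho(f(x))\le(1-\varepsilon)/4$. If $\rho(x)<\frac18$, then $\rho(f(x))\le\frac18+\varepsilon\le(1-\varepsilon)/4$. So perturbed trajectories never leave $\mathcal T$.

*Step 2: the horizon is long.* Encode the cues at $\gamma(0)$ and $\gamma(\ell)$, and let the policy compare $s$ with $\ell/2$ on $\mathcal T$. A perturbed step has length at most $5\varepsilon/4$, so it changes $s$ by at most $5\varepsilon$, by (3). The policy is correct while $5\varepsilon t<\ell/2$. Using $\ell\geq1$ and $\ell\ge\frac12(\varepsilon/(8\eta))^d$, we get
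$$T^\star_\eta\ge\frac{\ell}{10\varepsilon}-1\ge\frac{\ell}{30\varepsilon}\ge\frac{(128d)^{1-d}}{480}\,\frac{\mu^{d-1}}{\eta^d}.$$

*Step 3: the map is monostable.* Every orbit enters $\mathcal T$ by Lemma B.3, and stays there by Step 1. Let $Z_i=\{x\in\mathcal T:i\le s(x)<i+1\}$ for $i=0,\dots,\ell$. We show that an orbit in $Z_i$, with $i<\ell$, reaches $Z_{i+1}$.

Let $e=\gamma(i+1)-\gamma(i)$, and write $x=\gamma(i)+ue+w$ with $w$ perpendicular to $e$. Then $Z_i$ is given by $-\frac14\le u<\frac34$ and $\|w\|\le\frac14$, and $s(x)=i+\varphi(u)$ there.

While $u\le\frac12$, we have $0\le\varphi(u)+b\le1$. The update is then
$$w\mapsto(1-\varepsilon)w,\qquad u\mapsto(1-\varepsilon)u+\varepsilon(\varphi(u)+b),$$
and the next state is in $Z_i$. If this phase lasted forever, $w$ and the negative part of $u$ would tend to $0$. Then $\rho\to0$ and $b\to\frac12$. Since $\varphi(u)-u\ge-\frac14$, the coordinate $u$ would eventually grow by at least $\varepsilon/8$ per step, a contradiction. So $u$ eventually exceeds $\frac12$.

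While $\frac12<u<\frac34$, the point $F_b(x)$ lies on the current edge at or beyond $\varphi(x)$, or on the next edge. The next edge does not point in direction $-e$. In both cases, the $u$-coordinate of $F_b(x)$ is at least $\varphi(u)=2u-\frac12$. Each step therefore multiplies $u-\frac12$ by at least $1+\varepsilon$, and the orbit leaves $Z_i$. During this phase $s\in(i+\frac12,i+1)$, and a step changes $s$ by at most $4\varepsilon\le\frac14$. So the orbit leaves into $Z_{i+1}$.

Finally, $Z_\ell$ is the ball of radius $\frac14$ around $\gamma(\ell)$, and $F_b=\gamma(\ell)$ on it. Every orbit therefore converges to $\gamma(\ell)$. ∎

### B.6 Proof of Theorem 3.4

Let $P$ be the transition kernel of the noisy memory.

*Step 1: few terminal components.* Cover the cube by $M$ closed cells of diameter at most $\eta/2$. Draw an arrow $Q\to Q'$ when $f(Q)$ meets $Q'$. Call a strongly connected component *terminal* if no arrow leaves it.

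If $U$ is the union of a terminal component, every cell that meets $f(U)$ belongs to that component. By Lemma B.1, $f(U)$ contains an attractor. The sets $f(U)$ of two terminal components are disjoint, since a cell containing a common point would belong to both. Hence there are at most $K$ terminal components.

Choose a point $z_j$ in a cell of the $j$-th terminal component. Put $r=\eta/(4L)$, and let $\nu_j$ be the uniform law on the points of the cube within $r$ of $z_j$.

*Step 2: minorization.* Fix a state $h$. There is a path $Q_1\to\dots\to Q_k$ with $k\le M$, $f(h)\in Q_1$, and $z_j\in Q_k$ for some $j$. Put $y_0=h$ and $y_k=z_j$. For $0<t<k$, choose $y_t\in Q_t$ with $f(y_t)\in Q_{t+1}$. Then $\|y_{t+1}-f(y_t)\|\le\eta/2$ for $0\le t<k$.

Let $B_t$ be the set of points of the cube within $r$ of $y_t$. Its volume is at least $r^d$. For $x\in B_t$ and $x'\in B_{t+1}$,
$$\|x'-f(x)\|\le r+\eta/2+Lr\le\eta .$$
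So $P(x,\cdot)$ dominates the uniform law on $B_{t+1}$ multiplied by $(r/(2\eta))^d=(8L)^{-d}$. With $p=(8L)^{-dM}$, we obtain
$$P^k(h,\cdot)\ge p\,\nu_j,\tag{5}$$
where $k\le M$ and $j$ depend on $h$.

*Step 3: counting decisions.* Let $V_i(h)$ be the expected number of times $t\in\{1,\dots,T\}$ at which the policy outputs $i$, starting from $h$. Put $S_i=\sup_hV_i(h)\le T$. Shifting the time window gives $V_i\le k+P^kV_i$. By (5),
$$V_i(h)\le M+p\max_j\nu_j(V_i)+(1-p)S_i .$$
Taking the supremum over $h$ yields $S_i\le M/p+\sum_j\nu_j(V_i)$. Since $\sum_iV_i\le T$ pointwise,
$$\operatorname{acc}_T\le\frac1{mT}\sum_iS_i\le\frac M{pT}+\frac Km .\qquad∎$$

### B.7 Proof of Theorem 3.5

Use the labyrinth with $n=\lfloor1/(8\eta)\rfloor-1\ge7$. The noise amplitude on $X$ is $a=(n+\frac12)\eta\in[\frac1{16},\frac18]$. On $\mathcal T$, define
$$b=\min\{1,\,2-8\rho\}\cdot\operatorname{clip}_{[-2,2]}\Big(\max\big\{2-\tfrac L2\rho,\;\;s-\ell+3\big\}\Big),$$
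and take $f=F_b$. By (3), we may use $\Lambda=L/2+16$ in (4), so $f$ is $L$-Lipschitz.

*Step 1: the map is monostable.* By Lemma B.3 with $\varepsilon=1$, every orbit enters $\mathcal T$. One step later it is on the path, where $b=2$. By (2), it then advances by at least $\frac32$ per step until it reaches the fixed point $\gamma(\ell)$.

*Step 2: the cues.* Encode the first cue at $\gamma(\ell)$ and the second at $\gamma(0)$. Let the policy choose the first decision exactly when $\|h-\gamma(\ell)\|\le\frac18$. On that ball, $s=\ell$ and $f=\gamma(\ell)$. So the first cue is never lost.

Since $f(\mathcal T)\subset\Gamma_d$ and $a\le\frac18$, clipping never occurs. For the second cue and $t\ge1$, we can therefore write $h_t=\gamma(r_t)+\xi_t$ with $r_t\in[0,\ell]$. Here $r_1=2$, the value $r_t$ is determined by the earlier noise, and $\xi_t$ is uniform on $[-a,a]^d$. Let $\tau$ be the first time with $r_t>\ell-6$. For $t<\tau$, inequality (2) gives $s(h_t)\le\ell-5$, so the decision is correct.

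*Step 3: forward moves are rare.* Condition on the noise before time $t$, and suppose $t<\tau$. By (2), we always have $r_{t+1}\le r_t+3$. If $\rho(h_t)\ge8/L$, then $b(h_t)=-2$, and so $r_{t+1}\le(r_t-1)_+$.

Suppose instead that $\rho(h_t)<8/L$. A nearest point of the path is then within $\frac14$ of $\gamma(r_t)$. By Lemma B.2, its parameter is within $\frac12$ of $r_t$, so it lies on one of at most two edges determined by $r_t$. As $d\ge2$, each edge has a constant coordinate. The corresponding coordinate of $h_t$ is within $8/L$ of that constant with probability at most $(16/L)/(2a)\le128/L$. Thus $\rho(h_t)<8/L$ has conditional probability at most $q=256/L$.

*Step 4: escape is slow.* Put $\theta=(2q)^{-1/3}=(L/512)^{1/3}$. Since $L\ge2^{12}$, we have $\theta\ge L^{1/12}\ge2$. On the event $t<\tau$,
$$\mathbb E\big[\theta^{r_{t+1}}\mid\xi_1,\dots,\xi_{t-1}\big]\le q\,\theta^{r_t+3}+\theta^{r_t-1}+1\le\theta^{r_t}+1 .$$
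Summing over the stopped process gives
$$\theta^{\ell-6}\,\mathbb P(\tau\le T)\le\mathbb E\big[\theta^{r_{\min\{T,\tau\}}}\big]\le\theta^2+T-1\le\theta^2T .$$
Finally, $\ell-8=(n+1)^d-9\ge\frac12(n+1)^d\ge\frac12(16\eta)^{-d}$. The error probability at horizon $T$ is therefore at most
$$T\theta^{8-\ell}\le T\cdot L^{-(16\eta)^{-d}/24}.\qquad∎$$

### B.8 Scope of the results

Our tests use consecutive horizons, or an average over them. A single long horizon cannot replace this. On $[0,1]$, take $f(h)=\operatorname{clip}_{[0,1]}(2-3h)$ and encode the cues at $0$ and $1$. The policy that compares $h$ with $\frac12$ passes every even horizon at level $\frac13$. Yet every orbit other than the fixed point $\frac12$ falls into the cycle $\{0,1\}$. Every attractor therefore contains this cycle, and $f$ is not multistable.
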